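# Interior-Point ℓ₂-Penalty Methods with Global Convergence under a Negative Curvature Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the interior-point $\ell_2$-penalty methods of Chen and Goldfarb so that the Mangasarian-Fromovitz constraint qualification (MFCQ) in their convergence theorems can be replaced by a much weaker condition, the negative curvature constraint qualification (NCCQ). We assume twice continuously differentiable data and bounded iterates. For the method with slack variables, a bounded penalty parameter implies that every limit point is a KKT point. An unbounded one implies that some limit point is an infeasible stationary point of the infeasibility measure or a feasible point violating the NCCQ. The quasi-feasible method obeys the same alternatives at limit points where the inequalities alone satisfy the MFCQ. The NCCQ is strictly weaker than the local error bound. It implies Guignard's condition but not Abadie's. It holds for complementarity constraints in scalar product form under their usual linear independence condition, although the methods make no use of that structure.

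**Key words.** nonlinear programming, interior-point method, exact penalty function, global convergence, constraint qualification, negative curvature, complementarity constraints

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C33, 90C51

## 1. Introduction.

The subject of this paper is the problem

$$\text{(NP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c_i(x)\ge 0,\ i\in\mathcal I,\qquad g_i(x)=0,\ i\in\mathcal E,$$

where $x\in\mathbb R^n$, $\mathcal I=\{1,\dots,m\}$, $\mathcal E=\{m+1,\dots,m+p\}$, and all functions are twice continuously differentiable.

Chen and Goldfarb [10] gave two line search interior-point methods (IPMs) for (NP). Their *quasi-feasible* method keeps $c(x)>0$ by a logarithmic barrier with parameter $\mu$ and penalizes the equalities by $r\|g(x)\|$. Their *infeasible* method does the same after adding slack variables. For bounded iterates and Hessian estimates, their main results [10, Theorems 3.15 and 4.6] produce one of three objects: a KKT point, an infeasible first-order point of a feasibility problem, or a feasible point violating the MFCQ. The last alternative says nothing about $f$. In a mathematical program with complementarity constraints (MPCC), it describes every feasible point.

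We shrink this alternative by making three changes to the methods. The norm is smoothed, directions of negative curvature are used, and $r$ is increased only when the infeasibility exceeds $\mu^{1/3}$. The MFCQ can then be replaced by the NCCQ of Definition 2.2, which satisfies

$$\text{MFCQ}\ \Rightarrow\ \text{error bound}\ \Rightarrow\ \text{NCCQ}\ \Rightarrow\ \text{Guignard},\qquad \text{NCCQ}\not\Rightarrow\text{Abadie}.$$

Our main result is Theorem 4.2. It implies that if the iterates of the infeasible method are bounded, the NCCQ holds on the feasible set, and there are no infeasible stationary points, then $r$ and the multipliers stay bounded and every limit point is a KKT point. The original methods do not have this property (Example 1).

### 1.1. Related work.

Later IPMs, such as that of Dai, Liu and Sun [11], add rapid detection of infeasibility but retain the three alternatives of [10]. Weaker constraint qualifications have come mainly from sequential optimality conditions [4] and the analysis of augmented Lagrangian methods. Andreani, Haeser, Prado and Secchin [2] proved that the local error bound is the weakest constraint qualification keeping the multipliers of the safeguarded augmented Lagrangian method bounded. Kanzow and Krüger [17] treat composite problems. The error bound and the conditions of [4] imply Abadie's condition. We know of no earlier general-purpose local method whose KKT guarantee covers the error bound and extends to constraints violating Abadie's condition.

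MPCCs illustrate the gap. Under their tailored linear independence condition (MPCC-LICQ), augmented Lagrangian methods are known to reach C-stationary points [16], or M-stationary points when second derivatives are used [5]. Both notions are weaker than the KKT conditions. Methods that are given the complementarity structure can do better; see, e.g., [9].

The work closest to ours is that of Anitescu, Tseng and Wright [6]. Under MPCC-LICQ, they showed that exact second-order points of their elastic penalty problem are eventually complementary, and they also studied inexact solutions. Their observation that a large penalty magnifies the negative curvature of a product is the idea we extend to general constraints. Comparing the infeasibility with a fractional power of $\mu$ is taken from the MPCC method of Leyffer, López-Calva and Nocedal [18].

Other ingredients also have precedents. Line searches along negative curvature are classical [19] and have been used in IPMs [12]. Our sign conditions are modeled on quasinormality and pseudonormality [8]. The comparison of index and corank in Proposition 5.2 comes from the theory of abnormal extrema [1, 7].

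Section 2 introduces the NCCQ and proves the limit lemma shared by both methods. Sections 3 and 4 treat the quasi-feasible and infeasible methods. Section 5 verifies the NCCQ for several degenerate classes and gives examples, and Section 6 concludes.

## 2. Preliminaries.

The norm $\|\cdot\|$ is Euclidean. Put $h_i=-c_i$ for $i\in\mathcal I$ and $h_i=g_i$ for $i\in\mathcal E$. The matrix $\nabla h(x)$ has columns $\nabla h_i(x)$, and

$$Q(x,y)=\sum_i y_i\nabla^2h_i(x).$$

Let $\theta_i=\max\{h_i,0\}$ for $i\in\mathcal I$ and $\theta_i=h_i$ for $i\in\mathcal E$. Constraint $i$ is *violated* at $x$ if $\theta_i(x)\neq0$.

We fix a partition $\mathcal B$ of $\mathcal I\cup\mathcal E$ into blocks and measure infeasibility by

$$v(x)=\sum_{B\in\mathcal B}\|\theta_B(x)\|.$$

One block gives the $\ell_2$ measure of [10]. Singleton blocks give the $\ell_1$ measure, used in [14]. Results hold for every partition unless stated otherwise. For a sequence $\{x^k\}$ we write $v_k=v(x^k)$.

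### 2.1. Definitions.

Let $\mathcal X$ be the feasible set, $\mathcal F=\{x: c(x)\ge0\}$ and $\mathcal F^o=\{x:c(x)>0\}$. For $x^*\in\mathcal X$, let $\mathcal A=\{i:h_i(x^*)=0\}$. We use the following standard notions at $x^*$.

- An *abnormal multiplier* is a vector $y\ne0$ with $y_{\mathcal I}\ge0$, $y_i=0$ for $i\notin\mathcal A$, and $\nabla h(x^*)y=0$. The MFCQ holds if there is none.
- The *error bound* holds if $\operatorname{dist}(x,\mathcal X)\le\Gamma v(x)$ for some $\Gamma$ and all $x$ near $x^*$.
- *Abadie's condition* holds if the tangent cone of $\mathcal X$ equals the linearized cone. *Guignard's condition* holds if their polars are equal. The latter is the weakest constraint qualification [13].
- The point $x^*$ is an *approximate KKT (AKKT) point* if there are $x^k\to x^*$ and $z^k$ with $z^k_{\mathcal I}\ge0$, $z_i^k\to0$ for $i\notin\mathcal A$, and $\nabla f(x^k)+\nabla h(x^k)z^k\to0$.

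The two methods lead to the feasibility problems

$$\text{(FNP)}\quad \min\{v(x):x\in\mathcal F\},\qquad\qquad \text{(INP)}\quad\min\{v(x):x\in\mathbb R^n\}.$$

A point $x$ is *stationary for (INP)* if some $y$ satisfies

$$\nabla h(x)y=0,\qquad y^\top h(x)=v(x),\qquad y_{\mathcal I}\ge0,\qquad \|y_B\|\le1\quad(B\in\mathcal B).\tag{2.1}$$

A point $x\in\mathcal F$ is *stationary for (FNP)* if (2.1) holds with the norm bound imposed only on $y_{B\cap\mathcal E}$. In both cases the last two conditions imply $y^\top h(x)\le v(x)$.

For one block and infeasible $x$, (2.1) forces $y=\theta(x)/v(x)$, which gives the notion used in [10]. We call such a point *second-order stationary for (INP)* if, in addition,

$$Q(x,\theta(x))+\sum_{i\in\mathcal E\ \text{or}\ h_i(x)\ge0}\nabla h_i(x)\nabla h_i(x)^\top\succeq0.\tag{2.2}$$

When no $c_i(x)$ vanishes, this matrix is the Hessian of $v^2/2$.

**Definition 2.1.** *A critical pair at $x^*\in\mathcal X$ consists of infeasible points $x^k\to x^*$ and an abnormal multiplier $y$ such that, for some $\kappa>0$ and all large $k$,*

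$$y^\top h(x^k)\ge\kappa v_k,\qquad y_ih_i(x^k)\ge-o(v_k)\quad\text{for every } i.\tag{2.3}$$

For $T\ge0$, let $D(x,T)$ be the set of $d\in\mathbb R^n$ for which there are numbers $t_i\in[-T,T]$ with

$$\nabla h_i(x)^\top d=t_ih_i(x)\quad\text{for every } i,\tag{2.4}$$

where $t_i=t_j$ whenever $i$ and $j$ are violated at $x$ and lie in the same block. Along such a direction, no linearized constraint changes sign for steps shorter than $1/T$, and the linearized violation of each block is only rescaled.

**Definition 2.2.** *The NCCQ holds at $x^*\in\mathcal X$ if, for every critical pair $(\{x^k\},y)$, there are a subsequence and vectors $d^k\in D(x^k,T_k)$ along it such that*

$$T_k=O(1/v_k),\qquad d^k\to d,\qquad d^\top Q(x^*,y)d<0.$$

The condition involves the constraints and the partition, but not $f$.

### 2.2. Motivation and basic results.

Consider the constraint $x_1x_2=0$. The gradient of $v=|x_1x_2|$ tends to zero at the origin, so first derivatives give no bound on the penalty parameter. However, $\nabla^2v$ has the eigenvalue $-1$ at every infeasible point. Once $r$ exceeds $\|\nabla^2f\|$, the function $f+rv$ has no infeasible second-order stationary point. The NCCQ asks for this behavior wherever the first-order argument breaks down. The sets $D(x,T)$ contain directions along which the barrier and the smoothing add little curvature.

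**Lemma 2.3.** *Let $(\{x^k\},y)$ be a critical pair at $x^*$. Then $y^\top\theta(x^k)\ge\kappa v_k$ for large $k$, and $h_i(x^k)=O(v_k)$ whenever $y_i\ne0$. Moreover, the error bound fails at $x^*$. Hence the MFCQ and the error bound each imply the NCCQ.*

*Proof.* The first claim follows from $y^\top\theta\ge y^\top h$. For $i\in\mathcal E$ we have $|h_i(x^k)|\le v_k$. For $i\in\mathcal I$ with $y_i>0$, (2.3) gives $-o(v_k)\le h_i(x^k)\le v_k$.

Let $z^k$ be a feasible point nearest to $x^k$. The gradient of $y^\top h$ vanishes at $x^*$, so

$$0\ge y^\top h(z^k)\ge\kappa v_k-o(\|z^k-x^k\|).$$

This is incompatible with $\|z^k-x^k\|=O(v_k)$. ∎

Both methods will generate points $x^k$, vectors $y^k$ and parameters $\mu_k\to0$, $r_k\ge1$, $\tau_k=\mu_k/r_k$. For a constant $C$ and all large $k$, these will satisfy

$$y^k_{\mathcal I}\ge0,\qquad y_i^kh_i(x^k)\ge-C\tau_k\ \text{ for every } i,\qquad (y^k)^\top h(x^k)\ge v_k-C\tau_k,\tag{2.5}$$

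$$d^\top Q(x^k,y^k)d\ge-C\|d\|^2/r_k-C\tau_kT^2\quad\text{for all } T\ge0,\ d\in D(x^k,T).\tag{2.6}$$

**Lemma 2.4.** *Suppose that (2.5) and (2.6) hold, $x^k\to x^*\in\mathcal X$, $y^k\to y$, and*

$$p^k:=r_k\nabla h(x^k)y^k\to-\nabla f(x^*).$$

*(a) The point $x^*$ is an AKKT point. It is a KKT point if $\{r_k\}$ is bounded.*

*(b) If $r_k\to\infty$ and $v_k^3>\mu_k$ for all $k$, the NCCQ fails at $x^*$.*

*(c) If $r_k\to\infty$, $r_k\mu_k\to0$ and the error bound holds at $x^*$, then $x^*$ is a KKT point.*

*Proof.* (a) Put $z^k=r_ky^k$. By (2.5), $z_i^kc_i(x^k)\le C\mu_k$ for $i\in\mathcal I$, so $z_i^k\to0$ for $i\notin\mathcal A$. This gives the AKKT property. If $\{r_k\}$ is bounded, any limit point of $\{z^k\}$ is a KKT multiplier.

(b) We have $\nabla h(x^*)y=\lim p^k/r_k=0$ and $\tau_k<v_k^3$. If $y_i\ne0$, then (2.5) gives $h_i(x^k)=O(v_k)$, as in Lemma 2.3. Thus $i\in\mathcal A$ and

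$$y_ih_i(x^k)=y_i^kh_i(x^k)+o(v_k)\ge-o(v_k).$$

If $y_i=0$, then $y_i^kh_i(x^k)\le|y_i^k|v_k=o(v_k)$. Summing over $i$,

$$y^\top h(x^k)\ge(y^k)^\top h(x^k)-o(v_k)\ge(1-o(1))v_k.$$

Hence $y\neq0$ and $(\{x^k\},y)$ is a critical pair.

Now let $d^k\in D(x^k,T_k)$ along a subsequence, with $T_k=O(1/v_k)$ and $d^k\to d$. Then $\tau_kT_k^2=O(v_k)\to0$, so (2.6) gives $d^\top Q(x^*,y)d\ge0$. Therefore the NCCQ fails.

(c) Let $U$ be a small closed ball centered at $x^*$. Choose $L>0$ with $\|Q(z,y^k)\|\le2L$ for all $z\in U$ and all $k$. Define

$$F_k(z)=-(p^k)^\top(z-x^k)+2r_kL\|z-x^k\|^2.$$

For $z\in\mathcal X\cap U$ we have $(y^k)^\top h(z)\le0$. Taylor's theorem and (2.5) then give

$$F_k(z)\ge r_kv_k-C\mu_k+r_kL\|z-x^k\|^2.$$

At a feasible point nearest to $x^k$, the value of $F_k$ is at most $\Gamma\|p^k\|v_k+2r_kL\Gamma^2v_k^2$. For large $k$ this is at most $r_kv_k$. A minimizer $z^k$ of $F_k$ on $\mathcal X\cap U$ therefore satisfies

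$$r_k\|z^k-x^k\|\le(Cr_k\mu_k/L)^{1/2}\to0.$$

Hence $z^k\to x^*$. For large $k$, the vector $-\nabla F_k(z^k)=p^k-4r_kL(z^k-x^k)$ is a Fréchet normal to $\mathcal X$ at $z^k$, and it tends to $-\nabla f(x^*)$.

Under the error bound, every such limit of normals has the form $\nabla h(x^*)z$ with $z_{\mathcal I}\ge0$ and $z_i=0$ for $i\notin\mathcal A$ [15]. So $x^*$ is a KKT point. ∎

## 3. A quasi-feasible IPM.

The method of this section keeps its iterates in $\mathcal F^o$. We assume:

**A1.** *A point of $\mathcal F^o$ is available.*

**A2.** *The functions $f,c,g$ are of class $C^2$ on $\mathbb R^n$.*

In this section smoothness is used only on a neighborhood of $\mathcal F$.

### 3.1. The barrier subproblem.

Fix $\mu\in(0,1)$ and $r\ge1$, and put $\tau=\mu/r$. Only equalities are penalized here, so $B$ ranges over the nonempty intersections of the blocks with $\mathcal E$. The merit function is

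$$\Phi(x)=f(x)-\mu\sum_{i\in\mathcal I}\ln c_i(x)+r\sum_B\psi_B(x),\qquad\psi_B=\sqrt{\|g_B\|^2+\tau^2}.$$

Define the scaled multipliers

$$y_i=\tau/c_i(x)\quad(i\in\mathcal I),\qquad y_B=g_B(x)/\psi_B(x).\tag{3.1}$$

Then $\nabla\Phi=\nabla f+r\nabla h\,y$, and

$$\frac{d^\top\nabla^2\Phi\,d}{r}=\frac{d^\top\nabla^2f\,d}{r}+d^\top Q(x,y)d+\tau\sum_{i\in\mathcal I}\Big(\frac{\nabla c_i^\top d}{c_i}\Big)^2+\sum_B\frac{\|\nabla g_B^\top d\|^2-(y_B^\top\nabla g_B^\top d)^2}{\psi_B}.\tag{3.2}$$

We accept $x\in\mathcal F^o$ as an approximate solution when

$$\|\nabla\Phi(x)\|\le\mu^2\qquad\text{and}\qquad\nabla^2\Phi(x)\succeq-\mu I.\tag{3.3}$$

**Lemma 3.1.** *Let $x\in\mathcal F^o$ satisfy (3.3). Then $y_ih_i(x)\ge-\tau$ for every $i$, and $y^\top h(x)\ge v(x)-(m+p)\tau$. For every $d\in D(x,T)$,*

$$d^\top Q(x,y)d\ge-d^\top\nabla^2f(x)d/r-\tau\|d\|^2-(m+p)\tau T^2.\tag{3.4}$$

*Proof.* We have $y_ih_i=-\tau$ on $\mathcal I$ and $y_ih_i\ge0$ on $\mathcal E$. Also,

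$$y_B^\top g_B=\psi_B-\tau^2/\psi_B\ge\|g_B\|-\tau.$$

These facts give the first two claims.

Let $d\in D(x,T)$. Each term of the first sum in (3.2) is at most $T^2$. For each block, $\nabla g_B^\top d=t_Bg_B$ with $|t_B|\le T$. The corresponding term of the last sum is therefore

$$t_B^2\|g_B\|^2\tau^2/\psi_B^3\le\tau T^2.$$

By (3.3), the left side of (3.2) is at least $-\tau\|d\|^2$. This proves (3.4). ∎

### 3.2. Inner algorithm.

**Algorithm I. Inner algorithm for fixed $(\mu,r)$.**

*Step 0: Initialization.* Take $x\in\mathcal F^o$, $\nu>0$, $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$.

*Step 1: Termination.* If (3.3) holds, return $x$.

*Step 2: Search direction.*

- If $\|\nabla\Phi(x)\|>\mu^2$, obtain $\tilde{\mathcal H}\succeq\nu I$ by adding to $\nabla^2\Phi(x)$ the least nonnegative multiple of $I$ that suffices. Solve $\tilde{\mathcal H}\Delta x=-\nabla\Phi(x)$, and put $q(t)=t\nabla\Phi(x)^\top\Delta x$.
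- Otherwise, take a unit vector $\Delta x$ with $\Delta x^\top\nabla^2\Phi(x)\Delta x\le-\mu$ and $\nabla\Phi(x)^\top\Delta x\le0$. Put $q(t)=-\mu t^2$.

*Step 3: Line search.* Find the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$x+t\Delta x\in\mathcal F^o\qquad\text{and}\qquad\Phi(x+t\Delta x)\le\Phi(x)+\sigma q(t).$$

*Step 4: Update.* Set $x\leftarrow x+t\Delta x$ and go to Step 1.

### 3.3. Finite termination of Algorithm I.

**Lemma 3.2.** *Under A1 and A2, Algorithm I is well defined. If its iterates are bounded, it terminates.*

*Proof.* Step 3 is finite by Taylor's theorem, since $\sigma<\frac12$.

Suppose the iterates are bounded. Because $\Phi$ decreases, each $c_i$ stays bounded away from zero. The iterates thus lie in a compact subset of $\mathcal F^o$. On a compact neighborhood of that subset, $\nabla^2\Phi$ is bounded and uniformly continuous. In particular, $\nu I\preceq\tilde{\mathcal H}\preceq\Lambda I$ for some $\Lambda$.

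Directions of the first kind are then bounded and satisfy $\nabla\Phi^\top\Delta x\le-\mu^4/\Lambda$. Directions of the second kind satisfy

$$\Phi(x+t\Delta x)-\Phi(x)\le-\mu t^2/2+o(t^2),$$

uniformly over the iterates. In both cases the accepted step is bounded away from zero, and $\Phi$ decreases by at least a fixed positive amount. Since $\Phi$ is bounded below on the compact set, there are finitely many steps. ∎

**Remark 3.1.** Any matrices $\tilde{\mathcal H}$ that are bounded and uniformly positive definite during one call may be used. With one block, this allows the primal-dual system of [10, (3.2)], with its regularization $\|g\|/r$ replaced by $\psi_{\mathcal E}/r$.

### 3.4. Overall algorithm.

**Algorithm II. Outer algorithm for (NP).**

Choose $x^{-1}\in\mathcal F^o$, $\mu_0\in(0,1)$, $r_0\ge1$, $\chi>1$ and $\alpha\in(0,1/\chi)$. For $k=0,1,\dots$:

1. Compute $x^k$ by Algorithm I with parameters $(\mu_k,r_k)$, starting from $x^{k-1}$.
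2. If $v(x^k)^3>\mu_k$, set $r_{k+1}=\chi r_k$. Otherwise set $r_{k+1}=r_k$.
3. Set $\mu_{k+1}=\alpha\mu_k$.

Let $\mathcal K$ be the set of iterations at which $r$ is increased. Since $\alpha\chi<1$, we have $r_k\mu_k\to0$. We make one further assumption.

**A3.** *The $x$-iterates of each call of Algorithm I are bounded, and so is $\{x^k\}$.*

**Theorem 3.3.** *Suppose A1–A3 hold. Let $x^*$ be a limit point of $\{x^k\}$ at which the system $c(x)\ge0$, taken alone, satisfies the MFCQ.*

*(A) If $\{r_k\}$ is bounded, $x^*$ is a KKT point of (NP).*

*(B) Suppose $r_k\to\infty$. If $x^*$ is infeasible, it is stationary for (FNP). If it is a feasible limit point of $\{x^k\}_{\mathcal K}$, the NCCQ fails there.*

*(C) If $x^*$ is feasible, it is an AKKT point. If the error bound also holds there, it is a KKT point.*

*Proof.* Pass to a subsequence converging to $x^*$, chosen within $\mathcal K$ for the last claim of (B). Define $y^k$ by (3.1).

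The vectors $y^k_{\mathcal E}$ and $\nabla h(x^k)y^k$ are bounded, and $y_i^kc_i(x^k)\to0$. If $y^k_{\mathcal I}$ were unbounded, normalization would give a nonzero $\lambda\ge0$ with $\nabla c(x^*)\lambda=0$ and $\lambda^\top c(x^*)=0$. The hypothesis excludes this. We may therefore assume $y^k\to y$.

Lemma 3.1 gives (2.5) and (2.6), and (3.3) gives $r_k\nabla h(x^k)y^k\to-\nabla f(x^*)$.

If $\{r_k\}$ is bounded, then $v_k\le\mu_k^{1/3}$ for large $k$, so $x^*$ is feasible. All claims about feasible points now follow from Lemma 2.4.

If $x^*$ is infeasible, then $r_k\to\infty$ and $\nabla h(x^*)y=0$. Taking limits in (2.5) and (3.1) gives the remaining conditions for stationarity of (FNP). ∎

## 4. An infeasible IPM.

Slack variables remove both A1 and the restriction on the inequalities in Theorem 3.3.

### 4.1. Inner algorithm.

With the convention $w_i=0$ for $i\in\mathcal E$, consider

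$$\text{(SP)}\qquad\text{minimize } f(x)\quad\text{subject to}\quad w_i\ge0,\ i\in\mathcal I,\qquad\rho(x,w):=h(x)+w=0.$$

Group its equalities according to $\mathcal B$. The merit function and the scaled multipliers of the equalities become

$$\Phi(x,w)=f(x)-\mu\sum_{i\in\mathcal I}\ln w_i+r\sum_{B\in\mathcal B}\psi_B,\qquad\psi_B=\sqrt{\|\rho_B\|^2+\tau^2},\qquad y_B=\rho_B/\psi_B.\tag{4.1}$$

Note that $\|\rho_B\|\ge\|\theta_B(x)\|$, because $w\ge0$.

For bounded $x$, we have $\Phi(x,w)\to\infty$ as $\|w\|\to\infty$. By Lemma 3.2, Algorithm I applied to (SP) therefore terminates whenever its $x$-iterates are bounded.

**Lemma 4.1.** *Suppose A2 holds. Let $(x^k,w^k)$ satisfy (3.3) for (4.1), with $\mu_k\to0$, $r_k\ge1$ and $\{x^k\}$ bounded. Then $\{w^k\}$ is bounded. For large $k$, we have $w_i^k>-h_i(x^k)$ for $i\in\mathcal I$, and (2.5) and (2.6) hold for the constraints of (NP).*

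*Proof.* The $w$-components of the gradient test give

$$|y_i^k-\tau_k/w_i^k|\le\tau_k\mu_k,\qquad i\in\mathcal I.\tag{4.2}$$

Suppose $w_i^k=\|w^k\|_\infty\to\infty$ along a subsequence. Since $h(x^k)$ is bounded, (4.1) gives $\liminf y_i^k\ge m^{-1/2}$. But (4.2) gives $y_i^k\to0$. Hence $\{w^k\}$ is bounded.

For large $k$, (4.2) now yields

$$\tau_k/2\le y_i^kw_i^k\le3\tau_k/2,\qquad i\in\mathcal I.$$

Drop the index $k$. For $i\in\mathcal I$ we obtain $y_i>0$, and hence $\rho_i=h_i+w_i>0$. For every $i$,

$$y_ih_i=y_i\rho_i-y_iw_i\ge-3\tau/2.$$

Moreover,

$$y^\top h\ge\sum_B(\|\rho_B\|-\tau)-3m\tau/2\ge v-3(m+p)\tau.$$

This proves (2.5).

Let $d\in D(x,T)$, with numbers $t_i$ as in (2.4). Let $t_B$ be their common value on the violated constraints of $B$, or $0$ if there are none. Define a slack direction $e$ by $e_{\mathcal E}=0$ and

$$e_i=t_Bw_i+(t_B-t_i)h_i,\qquad i\in B\cap\mathcal I.$$

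If $h_i>0$, then $t_i=t_B$. If $h_i\le0$, then $|h_i|<w_i$. In both cases $|e_i|\le3Tw_i$. Also,

$$\nabla h_i^\top d+e_i=t_B\rho_i\qquad\text{for every } i\in B.$$

Thus $(d,e)$ lies in the set $D((x,w),3T)$ of problem (SP). That problem has $2m+p$ constraints and is linear in $w$, so (3.4) gives

$$d^\top Q(x,y)d\ge-d^\top\nabla^2f(x)d/r-\tau\big(\|d\|^2+9T^2\|w\|^2\big)-9(2m+p)\tau T^2.$$

This proves (2.6). ∎

The proof uses the objective only through a bound on $\|\nabla^2f(x^k)\|$. The lemma therefore also holds for objectives that vary with $k$ and have uniformly bounded Hessians.

### 4.2. Overall algorithm.

**Algorithm III. Infeasible outer algorithm for (NP).**

Start from any $x^{-1}\in\mathbb R^n$ and $w^{-1}_{\mathcal I}>0$. Run Algorithm II, applying Algorithm I to (4.1) in item 1. In item 2, use the infeasibility $v(x^k)$ of the original problem.

**Theorem 4.2.** *Suppose A2 and A3 hold for Algorithm III.*

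*(A) If $\{r_k\}$ is bounded, the multipliers $r_ky^k$ are bounded and every limit point of $\{x^k\}$ is a KKT point of (NP).*

*(B) If $r_k\to\infty$, the NCCQ fails at every feasible limit point of $\{x^k\}_{\mathcal K}$. Every infeasible limit point of $\{x^k\}$ is stationary for (INP), and is second-order stationary when there is one block.*

*(C) In either case, every feasible limit point of $\{x^k\}$ is an AKKT point, and is a KKT point if the error bound holds there.*

*Proof.* Since $\|y_B^k\|\le1$, any subsequence with $x^k\to x^*$ has a further subsequence with $y^k\to y$. Lemma 4.1 gives (2.5) and (2.6). The $x$-components of the gradient test give $r_k\nabla h(x^k)y^k\to-\nabla f(x^*)$.

If $\{r_k\}$ is bounded, then $v_k\le\mu_k^{1/3}$ for large $k$, so $x^*$ is feasible. Lemma 2.4 now proves (A), (C) and the first claim of (B).

Suppose $x^*$ is infeasible. Then $r_k\to\infty$ and $\nabla h(x^*)y=0$. Taking limits in (2.5) gives (2.1).

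Assume finally that there is one block, and fix $d\in\mathbb R^n$. Put $e_i^k=-\nabla h_i(x^k)^\top d$ if $i\in\mathcal I$ and $h_i(x^*)<0$. Put $e_i^k=0$ otherwise. Apply (3.2) and (3.3) to (SP), and use $\psi_B\ge v_k$, to obtain

$$-\tau_k\|(d,e^k)\|^2\le\frac{d^\top\nabla^2f(x^k)d}{r_k}+d^\top Q(x^k,y^k)d+\tau_k\sum_{i\in\mathcal I}\Big(\frac{e_i^k}{w_i^k}\Big)^2+\frac{\|\nabla h(x^k)^\top d+e^k\|^2}{v_k}.$$

The ratios $e_i^k/w_i^k$ are bounded, because $w_i^k>-h_i(x^k)$. Letting $k\to\infty$ and using $y=\theta(x^*)/v(x^*)$ proves (2.2). ∎

The next statement strengthens [10, Theorem 4.7], which assumes the MFCQ.

**Corollary 4.3.** *Suppose A2 and A3 hold. Assume that the NCCQ holds at each feasible limit point of Algorithm III, and that no infeasible limit point is stationary for (INP). With one block, it suffices to exclude second-order stationary points. Then $r_k$ is eventually constant, the multipliers are bounded, and every limit point is a KKT point.*

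*Proof.* If $\mathcal K$ were infinite, $\{x^k\}_{\mathcal K}$ would have a limit point, contradicting Theorem 4.2(B). Hence part (A) applies. ∎

## 5. Degenerate problems and examples.

Throughout this section A2 holds and $x^*$ is feasible.

### (A) The NCCQ is a constraint qualification.

**Proposition 5.1.** *The NCCQ implies Guignard's condition.*

*Proof.* Take $x^*=0$ and suppose Guignard's condition fails. Then $\xi^\top d>0$ for some $\xi$ in the polar of the tangent cone and some $d$ in the linearized cone. Let $U$ be the closed unit ball, and put

$$f_\epsilon(x)=\|x\|^2-\epsilon\,\xi^\top x.$$

Points with $f_\epsilon\le0$ have norm at most $\epsilon\|\xi\|$, and $\xi^\top x\le o(\|x\|)$ on $\mathcal X$. Thus $\min_{\mathcal X\cap U}f_\epsilon\ge-o(\epsilon^2)$ as $\epsilon\downarrow0$.

On the other hand, $v(sd)\le C_0s^2$ for small $s\ge0$. For fixed $r$ and small $\epsilon$, minimizing along this ray gives

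$$\min_U(f_\epsilon+rv)\le-\frac{\epsilon^2(\xi^\top d)^2}{4(\|d\|^2+rC_0)}.$$

For $r_k=k$ we can therefore choose $\epsilon_k\le1/k$ so that all minimizers of $f_{\epsilon_k}+r_kv$ on $U$ are infeasible. They form a compact set $Z_k$ within distance $\epsilon_k\|\xi\|$ of the origin.

Fix $k$ and consider (4.1) with objective $f_{\epsilon_k}$, with $x\in U$ and small $\mu$. Since $\ln w_i\le C_1+\sum_B\psi_B$ for a constant $C_1$,

$$\Phi(x,w)\ge f_{\epsilon_k}(x)+(r_k-m\mu)v(x)-m\mu C_1.$$

The choice $w_i=\max\{-h_i(x),0\}+\mu$ gives $\Phi\le f_{\epsilon_k}+r_kv+o(1)$, uniformly on $U$ as $\mu\downarrow0$. Minimizers of $\Phi$ over $U\times\{w_{\mathcal I}>0\}$ exist, and by these two bounds their $x$-components approach $Z_k$.

Choose $\mu_k\le1/k$ so small that such a minimizer $(x^k,w^k)$ satisfies $\operatorname{dist}(x^k,Z_k)\le1/k$ and $v_k^3>\mu_k$. Then $x^k\to0$. For large $k$ the minimizer is interior, so it satisfies (3.3), and

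$$r_k\nabla h(x^k)y^k=-\nabla f_{\epsilon_k}(x^k)\to0.$$

Lemma 4.1 gives (2.5) and (2.6). Lemma 2.4(b), applied along a subsequence with $f=0$, shows that the NCCQ fails. ∎

### (B) Constraints that satisfy the NCCQ.

In the next three proofs, inactive constraints satisfy (2.4) with bounded $t_i$ whenever $d^k$ is bounded. Only active constraints need to be checked.

Let $N=\{d:\nabla h_{\mathcal A}(x^*)^\top d=0\}$, and let $\ell=|\mathcal A|-\operatorname{rank}\nabla h_{\mathcal A}(x^*)$.

**Proposition 5.2.** *Suppose that, for every abnormal multiplier $y$, the form $Q(x^*,y)$ is negative definite on some $\ell$-dimensional subspace of $N$. Then the NCCQ holds.*

*In particular, suppose that no inequality is active, $\ell=1$, and $Q(x^*,y)$ does not vanish on $N$ for abnormal $y$. Then the NCCQ is equivalent to Guignard's condition.*

*Proof.* Take a critical pair. The hypothesis gives $\dim N\ge\ell$, so $n\ge|\mathcal A|$. For large $k$, the space

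$$\{d:\nabla h_{\mathcal A}(x^k)^\top d\in\mathbb R\,\theta_{\mathcal A}(x^k)\}$$

contains a subspace $S_k$ of dimension $n-|\mathcal A|+1=\dim N-\ell+1$. Along a subsequence, $S_k\to S$.

Let $d^k\in S_k$ tend to $d\in S$, and write $\nabla h_{\mathcal A}(x^k)^\top d^k=t_k\theta_{\mathcal A}(x^k)$. Multiplying by $y_{\mathcal A}^\top$ gives $t_k\,y^\top\theta(x^k)\to0$. By Lemma 2.3, $t_kv_k\to0$. Hence $d\in N$, and $d^k\in D(x^k,1/v_k)$ for large $k$.

Thus $S\subseteq N$. By counting dimensions, $S$ contains a nonzero vector of the negative subspace. This proves the NCCQ.

In the special case, every tangent vector lies in $N$ and satisfies $d^\top Q(x^*,y)d=0$. If the form were semidefinite on $N$, the tangent cone would lie in a proper subspace of $N$, and Guignard's condition would fail. So Guignard's condition makes the form indefinite, and the first part applies. The converse is Proposition 5.1. ∎

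**Proposition 5.3.** *Suppose the constraints include*

$$a_j(x)\ge0,\quad b_j(x)\ge0\quad(j=1,\dots,s),\qquad h_0(x):=\sum_{j=1}^sa_j(x)b_j(x)\le0\ \ (\text{or}=0).$$

*Assume MPCC-LICQ at $x^*$; that is, the gradients of all active constraints other than $h_0$ are linearly independent. Then the NCCQ holds for every partition.*

*Proof.* Take a critical pair, and put $\mathcal A'=\mathcal A\setminus\{0\}$. Let $J=\{j:a_j(x^*)=b_j(x^*)=0\}$. For $j\notin J$, label the two functions so that $a_j(x^*)=0<b_j(x^*)$.

Linear independence forces $y_0\ne0$. It also shows that the multiplier of $-a_j\le0$ is $y_0b_j(x^*)$ for $j\notin J$, and that all remaining multipliers vanish. Therefore

$$y^\top h(x)=y_0\sum_{j\in J}a_j(x)b_j(x)+y_0\sum_{j\notin J}a_j(x)\big(b_j(x)-b_j(x^*)\big).\tag{5.1}$$

By Lemma 2.3, the second sum is $o(v_k)$ at $x^k$. Along a subsequence, some fixed $j\in J$ thus satisfies $y_0a_j(x^k)b_j(x^k)\ge\kappa'v_k$ with $\kappa'>0$.

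Both factors tend to zero, so $|a_j(x^k)|/v_k$ and $|b_j(x^k)|/v_k$ tend to infinity. A negative factor has modulus at most $v_k$. Hence both are positive for large $k$, and $y_0>0$.

With gradients evaluated at $x^k$, let $\bar d^k$ be the least-norm solution of

$$\nabla a_j^\top\bar d^k=1,\qquad\nabla b_j^\top\bar d^k=-1,\qquad\nabla h_i^\top\bar d^k=0\ \text{ for the other } i\in\mathcal A'.$$

Let $\hat d^k$ be the least-norm solution of $\nabla h_i^\top\hat d^k=\theta_i(x^k)$, $i\in\mathcal A'$. Then $\bar d^k$ converges to some $d$, and $\hat d^k=O(v_k)$. Since $\nabla h(x^k)y\to0$,

$$\nabla h_0^\top\bar d^k\to0,\qquad y_0\big(\theta_0(x^k)-\nabla h_0^\top\hat d^k\big)=y^\top\theta(x^k)+o(v_k)\ge\kappa v_k/2.$$

Put

$$t_k=\frac{\nabla h_0^\top\bar d^k}{\theta_0(x^k)-\nabla h_0^\top\hat d^k}=o(1/v_k),\qquad d^k=\bar d^k+t_k\hat d^k.$$

Then $d^k\to d$. We have $\nabla h_i^\top d^k=t_k\theta_i(x^k)$ for all $i\in\mathcal A$ except the two bounds of pair $j$. Those two are strictly satisfied, and their ratios in (2.4) are $o(1/v_k)$. So $d^k\in D(x^k,1/v_k)$ for large $k$.

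Each term of (5.1) is a product of two functions vanishing at $x^*$. Differentiating twice gives $d^\top Q(x^*,y)d=-2y_0<0$. ∎

For this formulation, the KKT points are the strongly stationary points of the MPCC. No strict complementarity condition is involved.

**Proposition 5.4.** *Let all blocks be singletons. Let $u_1,\dots,u_s$ be $C^2$ functions that vanish at $x^*$ and have linearly independent gradients there. Suppose that, near $x^*$, every active constraint has the form*

$$h_i=\omega_i\,\pi_i(u),$$

*where $\omega_i$ is $C^2$, $\omega_i(x^*)\ne0$, and $\pi_i$ is a monomial of degree one or two. Then the NCCQ is equivalent to Guignard's condition. Both hold if no $\pi_i$ is a square.*

*Proof.* By Proposition 5.1, it suffices to prove the NCCQ when Guignard's condition holds or no square occurs.

Call $u_j$ *pinned* if some constraint with monomial $u_j^2$ is an equality or has $\omega_i(x^*)>0$. Then $u_j=0$ on $\mathcal X$ near $x^*$. Guignard's condition forces $\nabla u_j(x^*)^\top d=0$ on the linearized cone. The constraints with monomial $u_j$ must therefore exclude both signs of $u_j$. Hence

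$$u_j(x)=O(v(x))\quad\text{near } x^*\text{ if } u_j\text{ is pinned}.\tag{5.2}$$

Take a critical pair. For each monomial $\pi$, put $\gamma_\pi=\sum_{i:\pi_i=\pi}y_i\omega_i(x^*)$. Since $\nabla h(x^*)y=0$, we have $\gamma_\pi=0$ for every $\pi$ of degree one.

Along a subsequence, some fixed $i$ satisfies $y_ih_i(x^k)\ge\kappa'v_k$ with $\kappa'>0$. This constraint is violated, and its monomial $\pi$ is of exact order $v_k$ at $x^k$. By (2.3), the other constraints with the same monomial cannot cancel this term. So $\gamma_\pi\ne0$, and $\pi$ has degree two.

If $\pi=u_j^2$, then $u_j$ is pinned, and (5.2) gives the contradiction $v_k=O(v_k^2)$. Hence $\pi=u_ju_l$ with $j\ne l$, and both $|u_j(x^k)|/v_k$ and $|u_l(x^k)|/v_k$ tend to infinity.

By Lemma 2.3, $y_i=0$ whenever $\pi_i\in\{u_j,u_l\}$. By (5.2), neither variable is pinned, so $\gamma_{u_j^2}\le0$ and $\gamma_{u_l^2}\le0$.

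Let $d^k$ be the least-norm vector along which, at $x^k$, the derivative of $u_j$ is $1$, that of $u_l$ is $-\operatorname{sign}\gamma_\pi$, and those of the other components of $u$ are zero. Then $d^k$ converges to some $d$. The product rule gives (2.4) with

$$t_i=O\big(1+1/|u_j(x^k)|+1/|u_l(x^k)|\big)=o(1/v_k).$$

It remains to compute $d^\top Q(x^*,y)d$. The constraints with a given monomial $u_q$ contribute

$$\gamma_{u_q}\,d^\top\nabla^2u_q\,d+2(\nabla u_q^\top d)\sum_{i:\pi_i=u_q}y_i\nabla\omega_i^\top d=0.$$

The constraints of degree two contribute $-2|\gamma_\pi|+2\gamma_{u_j^2}+2\gamma_{u_l^2}<0$. ∎

Under the corresponding linear independence conditions, Proposition 5.4 covers componentwise complementarity constraints, vanishing constraints ($a\ge0$, $ab\le0$), switching constraints ($ab=0$), and mixtures of these in which factors are shared.

### (C) Examples.

**Example 1.** For $b\in\{0,1\}$, consider

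$$\min\ (x_1-1)^2+(x_2-b)^2\quad\text{subject to}\quad x_1x_2=0.$$

At the origin, Abadie's condition and the error bound fail, while the NCCQ holds by Proposition 5.2. The MFCQ holds at all other feasible points, and there are no infeasible stationary points.

Assumption A3 also holds. Each merit function is coercive. Since $yx_1x_2\ge0$, the inequality $x^\top\nabla\Phi(x)\le\mu^2\|x\|$ gives $\|x^k\|\le2$. By Corollary 4.3, all limit points of our method are KKT points, from every starting point. The origin is not a KKT point.

For $b=1$, start the methods of [10] on the diagonal $x_1=x_2$, using exact Hessians shifted by multiples of $I$. By symmetry, their iterates remain on the diagonal, which contains no KKT point.

For $b=0$, consider the feasible points $(0,1/k)$ with multipliers $2k$. Their KKT residuals tend to zero, and their reduced Hessians are positive definite. Thus the second-order sequential optimality condition of [3] holds at the origin. Theorem 4.2 does not follow from that condition.

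**Example 2.** For $\min x$ subject to $x^2\ge0$, the error bound holds everywhere. The points $2\mu_k$ satisfy (3.3) for the quasi-feasible merit function and converge to the non-KKT point $0$. So these tests cannot yield Theorem 3.3 without a hypothesis on the inequalities.

**Example 3.** Let $a^\top s=b$, $s\in\{0,1\}^n$, be a solvable subset sum instance. Minimize $-t$ subject to

$$0\le t\le1,\qquad0\le z_i\le t^2,\qquad z_i(t^2-z_i)=0,\qquad a^\top z=bt^2.$$

The feasible set is the union of the arcs $(t,t^2s)$ over all solutions $s$. At $t>0$, the linearized equalities confine directions to the tangent line of the arc. At the origin, the tangent and linearized cones are both $\mathbb R_+\times\{0\}$. Hence Abadie's condition holds everywhere.

If $y$ satisfies the last three conditions of (2.1), then every $y_ih_i$ is nonnegative, and $(t,2z)^\top\nabla h\,y\ge v$. So there are no infeasible stationary points.

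Every KKT point has $t=1$, and any point within $1/4$ of one yields a solution $s$ by rounding. Approximating a KKT point is therefore NP-hard under Abadie's condition alone, even without infeasible stationary points. This is a reason not to expect an efficient local method under Abadie's or Guignard's condition in general.

## 6. Concluding remarks.

For $C^2$ data and bounded iterates, the infeasible method keeps its penalty parameter bounded and has only KKT limit points, unless it approaches an infeasible stationary point or a feasible point violating the NCCQ. The NCCQ is strictly weaker than both the MFCQ used in [10] and the error bound used in [2]. It coincides with Guignard's condition in the corank-one case of Proposition 5.2 and, with singleton blocks, in the class of Proposition 5.4. No weaker constraint qualification is possible in those classes.

The results concern the modified methods and are asymptotic. We give no iteration bound or numerical study. When $r_k\to\infty$, failure of the NCCQ is proved only at feasible limit points of the iterations that increase $r$. Other feasible limit points receive the guarantee of Theorem 4.2(C). We do not know whether the NCCQ is necessary for the penalty parameter to stay bounded for every objective.
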